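# ONE-SIDED GEOMETRIC CONVERGENCE OF THE METROPOLIS–HASTINGS ALGORITHM IN THE RELATIVE SUPREMUM NORM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** On $\mathbb R^d$ the densities $p_n$ of the Metropolis–Hastings algorithm usually fail to converge to the target $f$ in the relative supremum norm. It is shown that the upper half of this norm, $\sup p_n/f-1$, behaves differently. Assume that $p_0/f$ is bounded and stays below a constant less than one near infinity. For the random walk Metropolis algorithm with a bounded symmetric increment density and a positive continuous target, the upper half always tends to zero. It does so geometrically if and only if the chain is geometrically ergodic, and no geometric rate is common to all initial densities. The same method covers random scan Gibbs samplers under a local convergence assumption, whereas the systematic scan fails already for a bivariate normal target. An explicit rate is found when the rejection probability is bounded below, and an example attains it.

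*Key words and phrases.* Markov chain Monte Carlo, relative supremum norm, Rényi divergence of infinite order, zero–two law.

## 1. Introduction

This paper asks how far the density $p_n$ of the Metropolis–Hastings algorithm can exceed its limit $f$. Holden (1996) measures the error by the relative supremum norm $\sup|p_n/f-1|$. He proves geometric convergence when any two states can be joined in a fixed number of jumps, with suitable lower bounds along the way. His Example 3, a normal target with bounded jumps, shows that convergence in this norm fails in the most ordinary applications. A chain started near the origin has not yet reached the far tails, and there $p_n/f=0$.

This obstruction concerns only the lower half of the norm. The upper half is
$$E_n=\sup_x\frac{p_n(x)}{f(x)}-1 .$$
It is the smallest number such that every event, however rare, has at most $1+E_n$ times its target probability after $n$ iterations. The quantity $\log(1+E_n)$ is the Rényi divergence of infinite order, which dominates all the finite orders.

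The general convergence results for $E_n$ known to us control both halves of the norm and rest on uniform ergodicity. Besides Holden (1996), see Del Moral, Ledoux & Miclo (2003) and Kook & Zhang (2024), who use this route for sampling from convex bodies. Mangoubi & Vishnoi (2022) obtain such bounds on bounded domains by post-processing the sample, and Vandenbroucque, Esposito & Gastpar (2026) study contraction at infinite order on finite spaces. Under a Poincaré or logarithmic Sobolev inequality the finite orders converge, but the rates vanish as the order grows; see Vempala & Wibisono (2019). The random walk Metropolis algorithm on $\mathbb R$ is never uniformly ergodic (Mengersen & Tweedie 1996), so none of these results gives convergence of $E_n$ for it.

Here uniform ergodicity is replaced by an overlap condition on the generation function. The condition holds for symmetric random walks with a density, for independent proposals and for random scan Gibbs updates, whatever the target. Theorem 1 shows that under this condition, local convergence implies convergence of $E_n$ for initial densities with lighter tails than $f$. It also shows that a geometric rate is inherited. A spectral gap alone is not enough. For a Gaussian autoregression $E_n$ need not tend to zero, yet it does so geometrically once the chain is made to stand still with any fixed positive probability. For a regular class of algorithms on $\mathbb R^d$, Theorem 2 gives a necessary and sufficient condition for convergence and shows that no geometric rate is independent of the start.

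Two devices are borrowed. The comparison of consecutive times through binomial probabilities goes back to the ratio limit theorem of Kingman & Orey (1964). The overlap condition is the one in the zero–two law of Ornstein & Sucheston (1970), and the decomposition used to exploit it follows Foguel (1976).

## 2. The algorithm and the initial density

Let $f$ be a probability density which is positive on a Borel set $\Omega\subset\mathbb R^d$, and let $\pi(dx)=f(x)\,dx$. In Example 1 counting measure replaces Lebesgue measure.

**METROPOLIS–HASTINGS ALGORITHM.** Draw $X_0$ from $p_0$. Given $X_n=x$:

1. Draw $y$ from the generation kernel $Q(x,\cdot)$, with density $q(y\mid x)$.
2. Set $X_{n+1}=y$ with probability $\alpha(x,y)=\min\{1,\ f(y)q(x\mid y)/(f(x)q(y\mid x))\}$. Otherwise set $X_{n+1}=x$.

Put $A(x,dy)=\alpha(x,y)Q(x,dy)$, and let $r(x)=1-A(x,\Omega)$ be the rejection probability. The transition kernel is $P(x,\cdot)=A(x,\cdot)+r(x)\delta_x$. Sections 3–5 use only that $A\le Q$ and that $P$ is reversible with respect to $\pi$. They therefore also cover singular generation kernels and random scans; see Tierney (1998).

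Suprema over states are essential suprema, and pointwise statements hold $\pi$-almost everywhere. This is harmless, because from almost every state the chain avoids any given null set.

Write $u_n=p_n/f$. Reversibility gives $u_n=P^nu_0$, which is the content of Holden's lemma. Hence $E_n$ is non-increasing. Since $\pi(u_n)=1$,
$$\pi(|u_n-1|)\le 2E_n .\tag{1}$$

Let $\|\mu-\nu\|=\sup_\Gamma|\mu(\Gamma)-\nu(\Gamma)|$. The chain is *ergodic* if $\|P^n(x,\cdot)-\pi\|\to0$. It is *geometrically ergodic* if this distance is at most $C(x)\lambda^n$ with $C(x)<\infty$ and $\lambda<1$. Define the non-increasing sequence
$$d_n(K)=\sup_{x\in K}\|P^n(x,\cdot)-\pi\| .$$
The set $K$ is *uniform* if $d_n(K)\to0$, and *geometrically uniform* if $d_n(K)\le D\lambda^n$ for some $D<\infty$ and $\lambda<1$. For a geometrically ergodic chain, the sets $\{C(x)\le c\}$ are geometrically uniform and exhaust $\Omega$.

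The initial density is *light outside $K$* if there are $M<\infty$ and $0<\delta\le1$ with
$$p_0\le Mf\ \text{ on }\Omega,\qquad p_0\le(1-\delta)f\ \text{ on }\Omega\setminus K .$$
The local error is
$$\epsilon_m=\sup_K\,(u_m-1)^+\le M\,d_m(K).$$

## 3. A bound for the probability density

The following lemma bounds the error at any state by the earlier errors in $K$. Let $\tau=\min\{j\ge0:X_j\in K\}$ and $\nu_j=\nu_j(x)=\mathbb P_x(\tau=j)$.

**LEMMA 1.** *If $p_0$ is light outside $K$, then*
$$u_n(x)-1\le\sum_{m=0}^n\epsilon_m\nu_{n-m}(x)-\delta\,\mathbb P_x(\tau>n).\tag{2}$$
*In particular, $E_n\to0$ if $\epsilon_n\to0$ and $\sup_x\nu_n(x)\to0$.*

**PROOF.** The strong Markov property gives
$$u_n(x)-1=\mathbb E_x[u_{n-\tau}(X_\tau)-1;\ \tau\le n]+\mathbb E_x[u_0(X_n)-1;\ \tau>n],$$
and (2) follows. For fixed $k\le n$, the sum in (2) is at most $\sup_{m>k}\epsilon_m+\sum_{m\le k}\epsilon_m\sup_x\nu_{n-m}(x)$. Let $n\to\infty$ and then $k\to\infty$. □

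When the jumps are bounded, the sum in (2) need not be geometrically small uniformly in $x$, since there are always states whose typical arrival time is about $n$. A geometric rate must come from cancellation against the last term.

## 4. Convergence for positive rejection probability

Rejections spread out the arrival time, and this produces the cancellation. For $0<a<1$ and $1<z<1/a$ define
$$\rho(a,z)=z^{-az}\Big(\frac{1-a}{1-az}\Big)^{1-az}.$$
Then $-\log\rho$ is the relative entropy of the Bernoulli law with mean $az$ with respect to the one with mean $a$. So $\rho<1$. Also $z\rho=\{z(1-a)/(1-az)\}^{1-az}>1$.

**PROPOSITION.** *Let $p_0$ be light outside $K$, and assume $P(x,\{x\})\ge a$ for $x\notin K$, where $0<a<1$. If $\epsilon_m\to0$, then $E_n\to0$. If $z\in(1,1/a)$ satisfies*
$$(z-1)\sum_{m\ge0}\epsilon_mz^m\le\delta,\tag{3}$$
*then, with $\rho=\rho(a,z)$,*
$$E_n\le\frac{\delta\,\rho^{\,n+1}}{a(z\rho-1)(1-\rho)}\qquad\text{for all }n\ge0 .\tag{4}$$

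Condition (3) holds for $z$ near 1 whenever $\epsilon_m$ decreases geometrically. An example where the rate is attained follows the proof.

**PROOF.** Put $b=1-a$ and write $P=aI+b\tilde P$ outside $K$. Until time $\tau$, the chain tosses independent coins to choose between waiting and taking a step of a $\tilde P$-chain.

Let $x\notin K$, and condition on the number $k\ge1$ of steps that the $\tilde P$-chain needs to reach $K$. The case $k=\infty$ contributes nothing to $\nu_j$. Let $\beta_j(i)=\binom ji a^ib^{j-i}$ and $i=j+1-k$. For $j\ge1$ the conditional probabilities of $\tau=j+1$ and $\tau=j$ are
$$\nu^{(k)}_{j+1}=b\,\beta_j(i),\qquad \nu^{(k)}_j=b\,\beta_{j-1}(i-1)=\frac{i}{aj}\,\nu^{(k)}_{j+1}.$$
Thus $\sup_x\nu_{j+1}(x)\le\max_i\beta_j(i)\to0$, and Lemma 1 gives the first statement.

If $i\le azj$, then $\nu^{(k)}_j\le z\nu^{(k)}_{j+1}$. If $i>azj$, Chernoff's bound gives $\beta_j(i)\le\rho^j$, so $\nu^{(k)}_j\le\rho^j/a$. Averaging over $k$, and noting that $\nu_0=0$,
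$$\nu_j\le z\nu_{j+1}+\rho^j/a\qquad\text{for all }j\ge0 .\tag{5}$$
Iterating (5) gives, for $0\le m\le n$,
$$\nu_{n-m}\le z^m\nu_n+\frac1a\sum_{l=1}^mz^{m-l}\rho^{n-l}\le z^m\Big(\nu_n+\frac{\rho^n}{a(z\rho-1)}\Big).$$
Summing (5) over $j\ge n$ gives
$$(z-1)\,\mathbb P_x(\tau>n)\ge\nu_n-\frac{\rho^n}{a(1-\rho)} .$$
Insert both estimates in (2) and use (3). The terms in $\nu_n$ cancel, and
$$u_n(x)-1\le\frac{\delta\rho^n}{a(z-1)}\Big(\frac1{z\rho-1}+\frac1{1-\rho}\Big),$$
which is the right side of (4). For $x\in K$, (3) gives $u_n(x)-1\le\epsilon_n\le\delta z^{-n}/(z-1)$, which is smaller. □

**EXAMPLE 1.** Let $1/2\le a<1$, $b=1-a$ and $0<\kappa<1$. On $\Omega=\{0,1,2,\dots\}$ set
$$P(0,1)=b\kappa,\qquad P(k,k+1)=bt_k,\qquad P(k,k-1)=b(1-t_k)\quad(k\ge1),$$
with the remaining mass on the diagonal. Here $0<t_k\downarrow0$ and $t_1$ is small. The kernel is reversible, so it is the Metropolis–Hastings kernel generated by itself.

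Start at state 1, so that $K=\{1\}$ and $\delta=1$. Put $z_*=1/(1-b\kappa)$, which ranges over $(1,1/a)$ as $\kappa$ varies. We show that (3) holds at $z_*$ and that
$$\limsup_n E_n^{1/n}=\rho(a,z_*).$$

Fix $\bar z\in(z_*,1/a)$ and let $1\le z\le\bar z$. For $k\ge2$, let $\phi_k(z)$ be the generating function of the passage time from $k$ to $k-1$. It is at least $\phi(z)=bz/(1-az)$. By coupling with the walk having the constant parameter $t_k$, it is at most the least positive root of
$$y=z\{ay+b(1-t_k)+bt_ky^2\}.$$
This root exists when $t_1$ is small enough, and it tends to $\phi(z)$ as $k\to\infty$. Hence
$$F_k(z):=\mathbb E_kz^\tau=\prod_{j=2}^k\phi_j(z)=\phi(z)^ke^{o(k)} .$$

The return time to state 1 has generating function
$$F(z)=az+bz\Big\{(1-t_1)\frac{b\kappa z}{1-z/z_*}+t_1\phi_2(z)\Big\}.$$
Since $a\ge1/2$, the operator $P$ is positive semidefinite, so $\epsilon_m=u_m(1)-1$. For $|z|<1$ the renewal equation gives
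$$\sum_m\epsilon_mz^m=H(z)+\frac1{z-1},\qquad H(z)=\frac1{\pi(1)\,(1-F(z))}.$$
The function $F$ increases on $[0,z_*)$, has $F(1)=1$ and $F'(1)=1/\pi(1)$, and has a simple pole at $z_*$. So the right side is analytic at every point of $[0,z_*]$. By Pringsheim's theorem, the series converges somewhat beyond $z_*$. Moreover $H(z_*)=0$, and $H>0$ just above $z_*$. Thus (3) holds with equality at $z_*$, and (4) gives the upper bound.

For the lower bound, note that (2) is an equality here. For $z>1$ in the range of convergence,
$$\sum_nz^n(u_n(k)-1)=F_k(z)H(z)+\frac1{z-1},\qquad \sum_nz^n|u_n(k)-1|\le C(z)F_k(z).$$
Fix $z$ just above $z_*$ and $\gamma>0$, and put $\mu=z\phi'(z)/\phi(z)=1/(1-az)$. Apply the second bound at a point $z'>z$ close to $z$. The terms with $n>(\mu+\gamma)k$ then contribute at most
$$(z/z')^{(\mu+\gamma)k}\phi(z')^ke^{o(k)}$$
to the first sum, which is exponentially smaller than $\phi(z)^k$. A point $z'<z$ disposes of the terms with $n<(\mu-\gamma)k$ in the same way.

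Since $H(z)>0$, for each large $k$ some $n$ with $|n/k-\mu|\le\gamma$ satisfies $z^nE_n\ge\phi(z)^ke^{-o(k)}$. Letting $k\to\infty$ and then $\gamma\to0$ gives
$$\limsup_nE_n^{1/n}\ge z^{-1}\phi(z)^{1-az}=\rho(a,z).$$
Finally let $z\downarrow z_*$.

## 5. Vanishing rejection probability

Many algorithms never reject at some states, and the Gibbs sampler never rejects at all. The next example shows that some substitute for rejection is needed.

**EXAMPLE 2.** Let $f$ be the $N(0,1)$ density and $Q(x,\cdot)=N(\theta x,1-\theta^2)$, where $0<\theta<1$. All proposals are accepted, and bounded sets are geometrically uniform. Let $p_0=N(\mu,\sigma^2)$ with $\mu\ne0$ and $\sigma<1$. This density is light outside an interval. Then $p_n=N(\theta^n\mu,\sigma_n^2)$ with $\sigma_n^2=1-\theta^{2n}(1-\sigma^2)$, and
$$1+E_n=\frac1{\sigma_n}\exp\Big\{\frac{\mu^2}{2(1-\sigma^2)}\Big\}.$$
So $E_n$ does not tend to zero. For the slower chain $aI+(1-a)P$, with any $0<a<1$, the proposition gives geometric convergence.

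Say that a Markov kernel $Q$ has *overlap* $(s,\eta)$, where $s\ge0$ and $\eta>0$, if $Q^s(x,\cdot)$ and $Q^{s+1}(x,\cdot)$ have a common part of mass at least $\eta$ for every $x$. The next lemma shows that it is enough to check this for the generation kernel.

**LEMMA 2.** *If $Q$ has overlap $(s,\eta)$, then $P$ has overlap $(s,\eta/(2s+3))$, for every target $f$.*

**PROOF.** Fix $x$, and let $R(y,\cdot)=r(y)\delta_y$. The probability of at least one rejection in $s+1$ iterations is
$$\gamma=1-A^{s+1}1(x)=\sum_{i=0}^sA^ir(x).$$
Since $R\le P$ and $R\le I$, the measure $A^iRP^{s-i}(x,\cdot)$ lies below both $P^{s+1}(x,\cdot)$ and $P^s(x,\cdot)$. Its mass is $A^ir(x)$. So the common part has mass at least $\gamma/(s+1)$.

On the other hand, for $j=s$ and $j=s+1$, the measure $A^j(x,\cdot)$ lies below $P^j(x,\cdot)$. It arises from $Q^j(x,\cdot)$ by removing mass at most $\gamma$. So the common part also has mass at least $\eta-2\gamma$. The larger of the two bounds is at least $\eta/(2s+3)$. □

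The following generation kernels have overlap.

- *Random walks with a symmetric increment density $g$,* on $\mathbb R^d$ or along a fixed subspace. The function $g*g$ is lower semicontinuous and positive at 0, hence positive near 0. It follows that $g^{*n}$ is positive on any given ball for all large $n$. By translation invariance, the overlap does not depend on $x$.
- *Kernels with $Q^2=Q$.* These have overlap $(1,1)$. They include independent proposals, Gibbs updates and uniform redrawing of one coordinate.
- *Mixtures $Q\ge\omega Q_0$,* where $\omega>0$ and $Q_0$ has overlap $(s,\eta)$. These have overlap $(s,\omega^{s+1}\eta)$. Every random scan Gibbs sampler with fixed selection probabilities is of this form.

**THEOREM 1.** *Let the chain be ergodic, let $P$ have overlap $(s,\eta)$, and let $p_0$ be light outside a uniform set $K$.*

1. *$E_n\to0$.*
2. *If $z>1$ satisfies (3), then*
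$$E_n\le C(z)\,(1-\eta+\eta\rho_1)^{\lfloor n/(s+1)\rfloor},\qquad \rho_1=\frac{1+z}{2}\,z^{-z/(1+z)}<1 .\tag{6}$$
*If $d_m(K)\le D\lambda^m$ with $\lambda<1$, one may take $z=(MD+\delta)/(MD+\delta\lambda)$.*
3. *Conversely, if $E_n\to0$ geometrically, then the chain is geometrically ergodic. This part does not use the overlap.*

Nothing is assumed about the time needed to return from distant states. The rate in (6) depends only on the overlap and on the convergence within $K$.

**PROOF.** The chain is first compared with $L=(I+P)/2$. Let $E^L_m$ and $\epsilon^L_m$ be the errors for $L$, with the same initial density. Then
$$\epsilon^L_m\le2^{-m}\sum_k\binom mk\epsilon_k\to0,$$
so $E^L_m\to0$ by the proposition.

Suppose that (3) holds, and put $w=2z/(1+z)\in(1,2)$. Since $\sum_m\binom mk(w/2)^m=(1+z)z^k$,
$$(w-1)\sum_m\epsilon^L_mw^m\le(z-1)\sum_k\epsilon_kz^k\le\delta .$$
As $\rho(1/2,w)=\rho_1$, the proposition gives $E^L_m\le C(z)\rho_1^m$.

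Next, let $W(x,\cdot)$ be the common part of $P^s(x,\cdot)$ and $P^{s+1}(x,\cdot)$, scaled down to mass $\eta$. Both $W$ and $WP$ lie below $P^{s+1}$. Hence
$$P^{s+1}=WL+S,$$
where $S$ is a non-negative kernel of mass $1-\eta$. Put $e(j,m)=\sup P^{(s+1)j}L^mu_0-1$. Since $L$ commutes with $P$,
$$e(j+1,m)\le\eta\,e(j,m+1)+(1-\eta)\,e(j,m).$$
By induction,
$$E_{(s+1)j}\le\sum_{m=0}^j\binom jm\eta^m(1-\eta)^{j-m}E^L_m .$$
Since $E_n$ is non-increasing, this proves part 1 and (6). If $\epsilon_m\le MD\lambda^m$, the left side of (3) is at most $(z-1)MD/(1-\lambda z)$, which equals $\delta$ at the stated $z$.

For part 3, assume $E_n\le C\rho^n$ and put $h=1-u_0$. For $1<z<1/\rho$ define
$$V=1+\sum_{n\ge0}z^n(P^nh+C\rho^n),\qquad c_z=1+\frac{C}{1-z\rho}.$$
The terms of the sum are non-negative, so $V\ge1$. By (1), $V$ is integrable. Applying $P$ term by term gives
$$zPV=V-h+(z-1)c_z .$$
Choose $z$ so close to 1 that $(z-1)c_z\le\delta$. Since $h\ge\delta$ outside $K$ and $h\ge1-M$ everywhere,
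$$PV\le z^{-1}V+M\,1_K .\tag{7}$$

Restrict the chain to an absorbing set of full measure on which all the almost sure statements hold everywhere. There it is irreducible and aperiodic, and it has a small set $K_0$ with $\pi(K_0)>0$. For large $n$ we have $P^n(x,K_0)\ge\pi(K_0)/2$ on $K$, so $K$ is small too.

For an irreducible aperiodic chain, a drift inequality of the form (7) with a small set $K$ implies $\|P^n(x,\cdot)-\pi\|\le C'V(x)\lambda^n$ for some $\lambda<1$ (Meyn & Tweedie 1993, Theorem 15.0.1). This proves part 3. □

## 6. Necessary and sufficient conditions

Call the algorithm *regular* if the following hold:

- $\Omega=\mathbb R^d$, $f$ is continuous, and the chain is ergodic.
- $Q$ has a bounded density $q(y\mid x)$.
- For every bounded set $K$, $\sup_Kr<1$ and $Q(x,K)\to0$ as $|x|\to\infty$.

In this setting $p_0$ is called *light* if $p_0/f$ is bounded and $\limsup_{|x|\to\infty}p_0/f<1$. Every bounded density with bounded support is light. Let $\tau_B$ be the entrance time of a ball $B$.

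**THEOREM 2.** *Let the algorithm be regular.*

1. *There is no light $p_0$ for which $\sup|p_n/f-1|\to0$.*
2. *$E_n\to0$ for every light $p_0$ if and only if*
$$\sup_x\mathbb P_x(\tau_B=n)\to0\tag{8}$$
*for some ball $B$. In that case (8) holds for every ball.*
3. *If $P$ has overlap, then $E_n\to0$ for every light $p_0$, and the following are equivalent: the chain is geometrically ergodic; $E_n\to0$ geometrically for some light $p_0$; $E_n\to0$ geometrically for every light $p_0$.*
4. *There is no $\rho<1$ such that $E_n=O(\rho^n)$ for every light $p_0$. This remains true if only densities with $p_0/f\to0$ at infinity are admitted.*

The probabilities in (8) are called surprise probabilities by Norris, Peres & Zhai (2017). Part 4 contrasts with the $L^2(\pi)$ norm, where a spectral gap gives one rate for all light initial densities.

**COROLLARY.** *For the random walk Metropolis algorithm with a bounded symmetric increment density and a positive continuous target on $\mathbb R^d$, $E_n\to0$ for every light $p_0$. The convergence is geometric if and only if the chain is geometrically ergodic, and no geometric rate is common to all light $p_0$.*

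**PROOF OF THEOREM 2.** Two facts are needed. First, let $K$ be bounded and $x\in K$. Then
$$A(x,dy)\le\frac{q(x\mid y)}{f(x)}\,\pi(dy)\le C_K\,\pi(dy),$$
and therefore
$$d_{m+1}(K)\le\Big(\sup_Kr\Big)\,d_m(K)+C_K\int\|P^m(y,\cdot)-\pi\|\,\pi(dy).$$
The integral tends to zero by dominated convergence. It does so geometrically if the chain is geometrically ergodic (Nummelin & Tuominen 1982). So bounded sets are uniform, and in the latter case geometrically uniform. Part 3 now follows from Theorem 1.

Second, $P(x,K)\to0$ at infinity for bounded $K$. Hence for bounded $\varphi$,
$$\limsup_{|x|\to\infty}P\varphi\le\limsup_{|x|\to\infty}\varphi .\tag{9}$$
In particular, $P$ preserves limits at infinity. Part 1 follows from (9) applied to $u_0,u_1,\dots$

For part 2, put $v=1_B/\pi(B)$ and $v_n=P^nv$, and consider the condition
$$\sup|v_{n+1}-v_n|\to0 .\tag{10}$$

*Condition (8) implies (10).* The strong Markov property gives
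$$|v_n(x)-\mathbb P_x(\tau_B\le n)|\le\sum_{m=0}^n\frac{d_m(B)}{\pi(B)}\,\mathbb P_x(\tau_B=n-m).$$
The right side tends to zero uniformly, as in Lemma 1. A second use of (8) gives (10).

*Condition (10) for $B$ implies (8) for every ball $B'\supseteq B$.* On $B'$ we have $|v_m-1|\le\gamma_m:=d_m(B')/\pi(B)$, and $\gamma_m\downarrow0$. Outside $B'$ we have $v=0$. Stopping at $\tau_{B'}$ gives, for $n\ge k\ge1$,
$$v_{n+k}(x)\ge\mathbb P_x(\tau_{B'}\le n)-\gamma_k,\qquad \frac1k\sum_{i=1}^kv_{n-i}(x)\le\mathbb P_x(\tau_{B'}\le n-1)+\frac1k\sum_{m<k}\gamma_m .$$
Subtract and use (10). Then
$$\limsup_n\sup_x\mathbb P_x(\tau_{B'}=n)\le\gamma_k+\frac1k\sum_{m<k}\gamma_m,$$
and the right side tends to zero as $k\to\infty$.

So (8) for one ball implies (8) for all larger balls. Lemma 1 then gives $E_n\to0$ for every light $p_0$.

*Convergence for all light $p_0$ implies (10) for every ball.* For $\gamma>0$ and either sign, put
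$$h=\gamma(1-v)\pm(v_1-v).$$
This function is bounded, has mean zero and tends to $\gamma$ at infinity. So $u_0=1-h/\sup h$ defines a light density, and $\liminf_n\inf P^nh\ge0$. As $v_n\ge0$, it follows that $\limsup_n\sup|v_{n+1}-v_n|\le\gamma$. Let $\gamma\to0$. The previous step with $B'=B$ completes part 2.

For part 4, suppose that $\rho$ is a common rate, and let $\rho<\theta<1$. Since $B$ is uniform, $v_k\ge\theta^kv$ for some large $k$. Both $v$ and
$$\frac{v_k-\theta^kv}{1-\theta^k}$$
are then bounded probability densities with respect to $\pi$, and both vanish at infinity. Put $h_j=1-v_{kj}$. The assumed rate for the first density, together with (1), gives $\pi(|h_j|)\le C\rho^{kj}$. Hence $\theta^{-kj}h_j\to0$ almost everywhere. The assumed rate for the second density gives
$$h_{j+1}-\theta^kh_j\ge-C\rho^{kj}.$$
Therefore
$$\theta^{-kj}h_j=-\sum_{i\ge j}\theta^{-k(i+1)}(h_{i+1}-\theta^kh_i)\le C'(\rho/\theta)^{kj},$$
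that is, $h_j\le C'\rho^{kj}$. But every $h_j$ tends to 1 at infinity. This is a contradiction for large $j$. □

**PROOF OF THE COROLLARY.** The measures $A^n(x,\cdot)$ and $Q^n(x,\cdot)$ are equivalent, and $g^{*n}$ is positive on any given ball for all large $n$. So the chain is irreducible and aperiodic, hence ergodic (Tierney 1994, Theorem 1). Positivity and continuity of $f$ give $\sup_Kr<1$ for bounded $K$. Also $Q(x,K)=\int_{K-x}g\to0$. Thus the algorithm is regular, and it has overlap by Lemma 2. □

## 7. Some examples

The first example returns to the case where Holden found no convergence.

**EXAMPLE 3.** Let $f$ be a normal density on $\mathbb R$, and let the increments be uniform on $(-c,c)$. The chain is geometrically ergodic (Jarner & Hansen 2000). By the corollary, every bounded $p_0$ with bounded support satisfies
$$p_n(x)\le(1+C\rho^n)f(x)\qquad\text{for all }n\text{ and almost all }x,$$
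with $C$ and $\rho<1$ depending on $p_0$. At the same time $\inf p_n/f=0$ for all $n$.

Holden's initial density equals $(1+\epsilon)f$ on one half-line and $(1-\epsilon)f$ on the other. It gives $E_n=\epsilon$ for all $n$. So the tail condition on $p_0$ cannot be dropped.

The next example shows that the order of the updates can decide whether $E_n$ converges.

**EXAMPLE 4.** Let $f$ be bivariate normal with zero means, unit variances and correlation $c$, where $0<|c|<1$. Let $p_0=N((\mu,\mu),\sigma^2I)$ with $\mu\ne0$ and $\sigma^2<1-|c|$. Then $p_0/f$ is bounded and vanishes at infinity.

Under the systematic scan Gibbs sampler, which updates $x_1$ and then $x_2$, the second coordinate is the chain of Example 2 with $\theta=c^2$. A marginal density ratio is an average of the joint ratio. Hence after any number of sweeps
$$E_n\ge\exp\Big\{\frac{\mu^2}{2(1-\sigma^2)}\Big\}-1>0 .$$

Under the random scan with equal selection probabilities, $V=1+|x|^2$ satisfies $PV\le\frac12(1+c^2)V+2$. Bounded sets are small, because $P^2$ dominates a quarter of one sweep, which has a positive continuous density. By the drift theorem quoted after (7), bounded sets are geometrically uniform. Theorem 1 now shows that $E_n\to0$ geometrically.

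The last example shows that an acceptance step is not in itself enough.

**EXAMPLE 5.** Let $f$ be the $N(0,1)$ density, and use the Langevin proposal $Q(x,\cdot)=N(\theta x,\Delta)$, where $\theta=1-\Delta/2$ and $0<\Delta<2$. The algorithm is regular, and $\alpha(x,y)=\min\{1,e^{\Delta(x^2-y^2)/8}\}$.

Choose $\gamma>0$ with $\theta(1+\gamma)<1-\gamma$, and let $\ell\le\theta^nx\le\ell(1+\gamma/2)$. The chain of proposals from $x$, without rejections, is $Y_j=\theta^jx+Z_j$, where $Z_j$ has mean zero and variance at most $\Delta/(1-\theta^2)$. By Chebyshev's inequality and a geometric sum, the event
$$|Z_j|\le\tfrac12\gamma\ell\,\theta^{j-n}\quad\text{for all }j\le n$$
has probability at least $1/2$ when $\ell$ is large, independently of $n$.

On this event $Y_j$ is positive and decreasing, so every proposal is accepted. The chain then enters $B=[-\ell(1+\gamma),\ell(1+\gamma)]$ exactly at time $n$. So (8) fails, and $E_n\not\to0$ for some light $p_0$.

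## 8. Closing remarks

The results give a qualitative picture of the ratio $p_n/f$ on an unbounded space. By reversibility, its value at $x$ is the average of $p_0/f$ over the position of a chain run for $n$ steps from $x$. The initial excess therefore travels outwards through the tails, next to a front beyond which $p_n/f<1$. If the chain returns from the tails on a fixed schedule, as in Examples 2 and 5, an excess can persist for ever. If the arrival time is blurred by rejections or by repeated updates, the excess is averaged with the deficit beyond the front and is cancelled.

The rate in the proposition is attained in Example 1, but the rate in (6) is not claimed to be optimal. It involves the bound $M$ on $p_0/f$, which is often exponential in the dimension, so (6) does not in general give polynomial running times. The exact rate for a given random walk Metropolis algorithm and a given start is left open.

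## References

Del Moral, P., Ledoux, M. & Miclo, L. (2003), 'On contraction properties of Markov kernels', *Probab. Theory Related Fields* **126**, 395–420.

Foguel, S. R. (1976), 'More on the "zero-two" law', *Proc. Amer. Math. Soc.* **61**, 262–264.

Holden, L. (1996), Geometric convergence of the Metropolis–Hastings simulation algorithm, Preprint, Norwegian Computing Center and University of Oslo.

Jarner, S. F. & Hansen, E. (2000), 'Geometric ergodicity of Metropolis algorithms', *Stochastic Process. Appl.* **85**, 341–361.

Kingman, J. F. C. & Orey, S. (1964), 'Ratio limit theorems for Markov chains', *Proc. Amer. Math. Soc.* **15**, 907–910.

Kook, Y. & Zhang, M. S. (2024), Rényi-infinity constrained sampling with $d^3$ membership queries, arXiv:2407.12967.

Mangoubi, O. & Vishnoi, N. K. (2022), Sampling from log-concave distributions with infinity-distance guarantees, *in* 'Advances in Neural Information Processing Systems 35'.

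Mengersen, K. L. & Tweedie, R. L. (1996), 'Rates of convergence of the Hastings and Metropolis algorithms', *Ann. Statist.* **24**, 101–121.

Meyn, S. P. & Tweedie, R. L. (1993), *Markov Chains and Stochastic Stability*, Springer, London.

Norris, J., Peres, Y. & Zhai, A. (2017), 'Surprise probabilities in Markov chains', *Combin. Probab. Comput.* **26**, 603–627.

Nummelin, E. & Tuominen, P. (1982), 'Geometric ergodicity of Harris recurrent Markov chains with applications to renewal theory', *Stochastic Process. Appl.* **12**, 187–202.

Ornstein, D. & Sucheston, L. (1970), 'An operator theorem on $L_1$ convergence to zero with applications to Markov kernels', *Ann. Math. Statist.* **41**, 1631–1639.

Tierney, L. (1994), 'Markov chains for exploring posterior distributions', *Ann. Statist.* **22**, 1701–1762.

Tierney, L. (1998), 'A note on Metropolis–Hastings kernels for general state spaces', *Ann. Appl. Probab.* **8**, 1–9.

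Vandenbroucque, A., Esposito, A. R. & Gastpar, M. (2026), Contraction of Rényi divergences for discrete channels, arXiv:2609.34570.

Vempala, S. S. & Wibisono, A. (2019), Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices, *in* 'Advances in Neural Information Processing Systems 32'.
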